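# Order Separation in an Ising Chain: A Short Proof with an Explicit Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model can be trained along one generation order or across all orders at once. Yang, Lyu and Hu (2026) proved that a shared softmax layer separates these two choices. There is a reversible Markov chain on $V$ states that needs only two features in either chain direction, while uniform random ordering incurs a positive excess loss with as many as $V-2$. We give a shorter proof over the full parameter range. The example is an Ising chain with $V$ equally spaced spin values. When one site is skipped, its log-probabilities are close to an absolute-value function, whose second differences form a multiple of a permutation matrix. This one estimate gives both the rank obstruction and the loss gap. The chain and the gap are explicit, and a brief additional argument makes the gap independent of sequence length.

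## 1 Introduction

Autoregressive models generate a sequence by predicting one variable at a time. A conventional model fixes the order of these predictions. An any-order model shares one predictor across randomly sampled orders (Uria et al., 2014), and masked diffusion training has the same objective (Ou et al., 2025). With exact conditionals, both approaches attain the entropy of the data. A difference between their best achievable losses must therefore come from a restriction on the predictor.

The main theorem of the OrderGPT paper (Yang, Lyu and Hu, 2026, Proposition 1 and Theorem A.1) shows that limiting the width of the output layer is enough. Its lower bound is proved in three stages. A zero-counting argument establishes that a logarithmic kernel has full centered rank. A limit transfers this rank to a strictly positive Markov chain. A second limit, along a sequence of predictors, converts the rank into a positive loss gap.

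We replace these stages with one lemma. For a suitable chain, every prediction table within a factor $e$ of the true two-step table requires $V-1$ features. A narrower predictor must therefore miss some probability by more than this factor, and that single error bounds its loss from below.

## 2 Preliminaries

**Shared output layer.** We consider $D$ variables with $V$ possible values each. A predictor computes $C$ features from the target ID and the entire revealed prefix. It then applies an affine map and a softmax, both common to all predictions. The resulting rank restriction on log-probabilities is the softmax bottleneck of Z. Yang et al. (2018).

**Local log odds ratios.** For a $V\times V$ matrix $M$, define the $(V-1)\times(V-1)$ matrix

$$
(\Delta M)_{ij}=M_{i+1,j+1}-M_{i+1,j}-M_{i,j+1}+M_{ij}. \tag{1}
$$

The map $\Delta$ is linear and removes any term that depends only on the row or only on the column. Applied to the entrywise logarithm of a probability table, it gives the local log odds ratios of contingency-table analysis (Goodman, 1979).

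**The earlier proof.** The argument of Yang, Lyu and Hu is the only previous proof of the theorem that we know. We keep their family of transitions $T_{ab}\propto\exp(\beta_b+s_as_b)$, its two-feature representation, and their reduction to an order that skips one site. Our contribution is the choice of a chain within this family and the lower-bound argument for it.

## 3 One Skipped Site Forces Full Rank

We first state the separation informally and explain its mechanism. We then compare the two proofs.

### 3.1 The Separation

**Proposition 1 (Informal).** *For all $D\ge3$ and $V\ge4$, some strictly positive reversible Markov chain is represented exactly with two features, both forward and backward. On the same chain, every predictor with at most $V-2$ features has a random-order loss that exceeds the entropy per variable by an explicit positive constant.*

Give the states equally spaced spins $s_a$, symmetric about zero, and give a neighboring pair the weight $\exp(Js_as_b)$. Skipping the site between $a$ and $c$ produces the weight

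$$
\sum_b\exp\bigl(Js_b(s_a+s_c)\bigr).
$$

The largest term comes from the highest or the lowest spin, according to the sign of $s_a+s_c$. The logarithm of the sum is thus proportional to $|s_a+s_c|$, up to an error of at most $\log V$.

The map $\Delta$ detects only the corner of the absolute value, which lies along the antidiagonal. It returns a large multiple of a permutation matrix, and bounded errors cannot make that matrix singular. A predictor with $C$ features, however, has a matrix of local log odds ratios of rank at most $C$. Appendix A.2 contains the formal statement and the complete proof.

### 3.2 Comparison with the Earlier Proof

| Step | Yang, Lyu and Hu | This paper |
|---|---|---|
| Full rank | Rolle's theorem, a polynomial degree count, and evaluation at poles | The second difference of the absolute value |
| A strictly positive example | Biases sent to $-\infty$, followed by continuity of a minor | The fixed coupling $J=5+2\log V$ |
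| A positive loss gap | A minimizing sequence, Pinsker's inequality, and closedness of the rank constraint | One term in a sum of nonnegative terms |

The one added ingredient is the existence of a positive eigenvector for a positive symmetric matrix. It serves only to normalize the chain, and we recall its short proof.

## 4 Discussion

The separation already occurs in a standard nearest-neighbor spin model. Because the rank argument tolerates errors of a fixed size, it also supplies a numerical gap. The same argument applies at any site, which gives a gap per variable that stays bounded away from zero as $D$ grows (Appendix A.3).

The constants decay rapidly with $V$ and say little about practical vocabularies. We do not revisit the conditional results of Yang, Lyu and Hu on spectral recovery and distillation. Their final risk guarantee uses the separation only through its statement, so it applies to our chain as well.

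---

# Supplementary Material

## A Formal Statement and Complete Proofs

### A.1 Predictor class and risk

We use the model of Yang, Lyu and Hu. Logarithms are natural and act entrywise on matrices.

Let $X$ have a strictly positive law $P$ on $\{1,\dots,V\}^D$, with entropy $H(P)$. For an order $\pi\in\mathfrak S_D$, the history $h_{\pi,t}$ records the target $\pi_t$ and the ordered list of earlier IDs and values. The class $\mathcal F_C$ consists of the predictors

$$
q(c\mid h)=\frac{\exp\bigl(\langle U_c,\phi(h)\rangle+\beta_c\bigr)}{\sum_{c'}\exp\bigl(\langle U_{c'},\phi(h)\rangle+\beta_{c'}\bigr)}. \tag{A.1}
$$

Here $U_c\in\mathbb R^C$ and $\beta_c\in\mathbb R$ do not depend on the history, and $\phi$ is an arbitrary map from histories to $\mathbb R^C$.

The risk is $R(q,\pi)=-\frac1D\sum_t\mathbb E\log q(X_{\pi_t}\mid h_{\pi,t})$. By the chain rule for entropy,

$$
R(q,\pi)=\frac{H(P)}D+\frac1D\sum_{t=1}^D\mathbb E\,\mathrm{KL}\Bigl(P(X_{\pi_t}=\cdot\mid h_{\pi,t})\,\Big\Vert\,q(\cdot\mid h_{\pi,t})\Bigr), \tag{A.2}
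$$

and every summand is nonnegative. For a uniformly random order $\Pi$, put

$$
R_C^\star(P,\pi)=\inf_{q\in\mathcal F_C}R(q,\pi),\qquad
R_{\mathrm{AO},C}^\star(P)=\inf_{q\in\mathcal F_C}\mathbb E_\Pi R(q,\Pi).
$$

### A.2 The order gap

**Theorem A.1 (order separation of Yang, Lyu and Hu, with an explicit gap).** *Let $D\ge3$, $V\ge4$, $2\le C\le V-2$, and $\rho\in\mathfrak S_D$. There is a strictly positive $P$ under which $Y_t=X_{\rho_t}$ is a stationary reversible first-order Markov chain and the following hold, with $\mu=\min_{a,c}P(Y_1=a,Y_3=c)>0$.*

1. *One predictor with two features represents $P$ exactly under both $\rho$ and its reversal. Hence*
$$
R_C^\star(P,\rho)=R_C^\star(P,\operatorname{rev}(\rho))=\frac{H(P)}D.
$$

2. *If $\pi$ begins with $(\rho_1,\rho_3)$, every predictor $q$ with fewer than $V-1$ features satisfies*
$$
R(q,\pi)\ge \frac{H(P)}D+\frac{\mu}{eD}.
$$
*Exact representation under $\pi$ therefore needs at least $V-1$ features.*

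3. *Under uniform random ordering,*
$$
R_{\mathrm{AO},C}^\star(P)\ge\frac{H(P)}D+\frac{\mu}{eD^2(D-1)}.
$$

**Proof: the chain and its two directions.** Set

$$
n=V-1,\qquad J=5+2\log V,\qquad s_a=a-\frac{V+1}2,\qquad A_{ab}=\exp(Js_as_b).
$$

By Perron's theorem, $Aw=\lambda w$ for some $\lambda>0$ and some unit vector $w$ with positive entries. (A maximizer of $w^{\mathsf T}Aw$ on the unit sphere is an eigenvector. It can be taken nonnegative by passing to absolute values, and then $Aw$ is positive.)

Let $Y$ have initial law and transition matrix

$$
\nu_a=w_a^2,\qquad T_{ab}=\frac{A_{ab}w_b}{\lambda w_a}. \tag{A.3}
$$

These numbers are positive, and $\nu$ and the rows of $T$ sum to one. The product $\nu_aT_{ab}=w_aA_{ab}w_b/\lambda$ is symmetric, so the chain is stationary and reversible.

Take $U_c=(s_c,\log w_c)$ and $\beta_c=0$. Use $\phi=(0,2)$ for the empty prefix, and $\phi=(Js_a,1)$ when the last revealed value is $a$. The predictions are $\nu$ and row $a$ of $T$, respectively, which are the true conditionals in both directions. Padding with zero features proves part 1.

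**The two-step table.** The conditional law of $Y_3$ given $Y_1$ is

$$
K_{ac}=(T^2)_{ac}=\frac{w_c}{\lambda^2w_a}\sum_{b=1}^V\exp\bigl(Js_b(s_a+s_c)\bigr).
$$

The extreme spins are $\pm n/2$, so the largest summand is $\exp\bigl(\frac{Jn}2|s_a+s_c|\bigr)$. The sum lies between this number and $V$ times it. Consequently,

$$
\log K_{ac}=\frac{Jn}2\,|a+c-V-1|+f_a+g_c+E_{ac},\qquad 0\le E_{ac}\le\log V, \tag{A.4}
$$

for some row terms $f_a$ and column terms $g_c$.

**Lemma A.1 (an unavoidable error).** *Let $K$ be any matrix of the form (A.4). Let $q$ have at most $V-2$ features, and put $Q_{ac}=q(c\mid h_a)$ for any histories $h_1,\dots,h_V$. Then $|\log(Q_{ac}/K_{ac})|>1$ for some $a,c$.*

**Proof.** The map $\Delta$ in Eq. (1) removes the biases and normalizers in Eq. (A.1), leaving

$$
(\Delta\log Q)_{ij}=\bigl\langle\phi(h_{i+1})-\phi(h_i),\;U_{j+1}-U_j\bigr\rangle .
$$

This $n\times n$ matrix has rank at most $V-2<n$. It therefore has a null vector $z$ with $\max_j|z_j|=1$.

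Suppose the conclusion fails. Then $\log Q$ has the expansion in Eq. (A.4), with an error matrix $E'$ whose entries lie in $[-1,\,1+\log V]$. For an integer $k$, the quantity $|k+1|-2|k|+|k-1|$ equals $2$ at $k=0$ and vanishes elsewhere. Taking $k=i+j-V$ gives

$$
(\Delta\log Q)_{ij}=Jn\,\mathbf 1\{i+j=V\}+(\Delta E')_{ij},
\qquad |(\Delta E')_{ij}|\le2(2+\log V)=J-1 .
$$

Choose $j$ with $|z_j|=1$. Row $i=V-j$ of the equation $(\Delta\log Q)z=0$ yields

$$
Jn=\Bigl|\sum_{l=1}^n(\Delta E')_{il}\,z_l\Bigr|\le(J-1)n,
$$

a contradiction. $\square$

**From one error to the risk gap.** The function $\psi(x)=e^x-1-x$ is nonnegative, decreasing for $x\le0$, and increasing for $x\ge0$. For $|x|\ge1$, it is thus at least $\min\{1/e,\,e-2\}=1/e$.

Let $\pi$ begin with $(\rho_1,\rho_3)$, and let $q$ have at most $V-2$ features. The histories at step two are indexed by the value $a$ of $Y_1$. Write $Q$ for the corresponding prediction table. Since the rows of $K$ and $Q$ sum to one, the second summand in Eq. (A.2) equals

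$$
\sum_a\nu_a\,\mathrm{KL}(K_{a,:}\Vert Q_{a,:})
=\sum_{a,c}\nu_aK_{ac}\,\psi\Bigl(\log\frac{Q_{ac}}{K_{ac}}\Bigr)\ \ge\ \frac\mu e. \tag{A.5}
$$

The inequality keeps only the entry supplied by Lemma A.1. This proves part 2.

A uniform order begins with $(\rho_1,\rho_3)$ with probability $1/[D(D-1)]$, and every other order has risk at least $H(P)/D$. Averaging over orders and taking the infimum over $q\in\mathcal F_C$ proves part 3. $\blacksquare$

### A.3 A gap independent of sequence length

The following strengthening is not needed for Theorem A.1. It applies Lemma A.1 at every position of the chain.

**Proposition A.1 (length-independent gap).** *For the same chain and capacities, let $\kappa=\exp(Jn^2/2)$. Then*

$$
R_{\mathrm{AO},C}^\star(P)-\frac{H(P)}D\ \ge\ \frac{D-2}{6D}\cdot\frac1{eV^2\kappa^4}\ \ge\ \frac1{18eV^2\kappa^4}.
$$

**Proof.** Equation (A.3) gives

$$
P(Y=y)=\lambda^{1-D}\,w_{y_1}A_{y_1y_2}\cdots A_{y_{D-1}y_D}w_{y_D}.
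$$

Fix $1\le t\le D-2$ and an order that reveals $Y_t$ before $Y_{t+2}$, and $Y_{t+2}$ before $Y_{t+1}$. Let $\xi$ be the values revealed before $Y_{t+2}$, excluding $Y_t$. Summing over the unrevealed sites to the left and right of the three-site block gives

$$
P(Y_t=a,\,Y_{t+1}=b,\,Y_{t+2}=c\mid\xi)=u_aA_{ab}A_{bc}v_c. \tag{A.6}
$$

Each of $u$ and $v$ is a nonzero nonnegative combination of columns of $A$. At an end of the chain, this follows from $w=Aw/\lambda$.

Any two entries of $A$ have ratio at most $\kappa$, so the same holds within $u$ and within $v$. Any two of the $V^3$ probabilities in Eq. (A.6) therefore have ratio at most $\kappa^4$, and each is at least $V^{-3}\kappa^{-4}$. Summing over $b$ gives

$$
P(Y_t=a,\,Y_{t+2}=c\mid\xi)=u_a(A^2)_{ac}v_c\ \ge\ V^{-2}\kappa^{-4}.
$$

The table $P(Y_{t+2}=c\mid Y_t=a,\xi)$ differs from $T^2$ only by positive row and column factors, so it also has the form (A.4). With the order and $\xi$ fixed, the histories for predicting $Y_{t+2}$ are indexed by $a$. Apply Lemma A.1 and the calculation in Eq. (A.5) conditionally on $\xi$, and then average over $\xi$. The summand for $Y_{t+2}$ in Eq. (A.2) is at least $1/(eV^2\kappa^4)$.

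For each $t$, the required relative order has probability $1/6$. The $D-2$ values of $t$ concern distinct summands, so their expected contributions add. Finally, $(D-2)/D\ge1/3$. $\square$

Both results concern what the output layer (A.1) can represent. They make no claim about optimization or about other output parameterizations.

## B Extended Related Work

**Generation order.** Kim et al. (2025) and Arnon et al. (2026) study computational obstacles to generation in particular orders. Shi et al. (2026) relate the preferred order to the dependency structure of the data. Biswal et al. (2026) select orders for binary Ising models, where marginalization creates interactions among several sites. In our example, marginalization raises the rank of the interaction between two many-valued sites, and the obstacle persists with unrestricted feature computation.

**Softmax bottlenecks.** Z. Yang et al. (2018) identified the rank restriction of a softmax layer and proposed mixtures of softmaxes to escape it. A two-step conditional is such a mixture, with the skipped value as the component label. Lemma A.1 is a quantitative instance of their observation that mixing can raise rank.

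**Classical ingredients.** The matrix $A$ is a transfer matrix in the sense of Kramers and Wannier (1941), and the eigenvector normalization (A.3) is the construction associated with Parry (1964). The one-step table belongs to Goodman's (1979) uniform association model. After its columns are reversed, the absolute-value matrix in Eq. (A.4) is the distance matrix of a path. Simplifying such matrices by row and column differences goes back at least to Graham and Pollak (1971). The last step of Lemma A.1 is the usual diagonal-dominance argument (Taussky, 1949). Alon (2009) develops the general principle that perturbations of the identity retain high rank.
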